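# Tracking a Classifier over a Network: Minimax Dynamic Regret, up to Logarithms, for Every Binary Class and Graph When the Random Features Have a Known Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ online learners on a graph. Each instance has an adversarial block of features and an i.i.d. block, and an adaptive adversary supplies the labels. The learners compete with a drifting sequence of classifiers fixed in advance. Messages and computation are unrestricted.

When the law of the i.i.d. block is known, we determine the minimax dynamic regret within a factor $O(\log^{10}(4nT))$. This holds for every binary class on countable feature spaces, every graph, every horizon $T$ and every known integer drift budget below $T$. The formula combines shattered trees of the class with the time a node needs to hear a given number of samples. When the law is unknown, the same formula holds up to logarithms on graphs whose components have polylogarithmic diameter. The upper bounds use a minimax argument and are not computationally efficient.

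## 1 Introduction

The manuscript *Gossip Online Learning* [Gossip, 2019] studies the dynamic regret

$$\mathbb E\sum_{i=1}^n\sum_{t=1}^T\big(f_{i,t}(\mathbf x_{i,t};\xi_{i,t})-f_{i,t}(\mathbf x_t^*;\xi_{i,t})\big),\qquad f_{i,t}=\beta g_{i,t}+(1-\beta)h_t,$$

where $g_{i,t}$ is adversarial, $h_t$ is stochastic, and the references have path length at most $M$. With $G$ bounding squared gradients and $\sigma^2$ their variance, the leading term of its bound is

$$\sqrt{nMT\big(\beta nG+(1-\beta)\sigma^2\big)}.\tag{1}$$

The question behind (1) is how much a network gains from communication when its data are partly adversarial and partly random. One application in the manuscript is classification with some features of each kind. To fit the additive model, it scores the two blocks of features by separate logistic losses.

We let the classifier combine the two blocks arbitrarily. For a known law of the random block, we answer the question up to logarithms for each binary class and each graph (Theorem 1). An unknown law costs at most a further factor of the square root of the diameter (Theorem 2).

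On the complete graph and over long horizons, the answer has the shape of (1), with two combinatorial dimensions in place of $G$ and $\sigma^2$. On other graphs these two numbers are not enough. We exhibit two classes whose regrets agree up to logarithms both without communication and on the complete graph, but differ polynomially on a ring.

## 2 Related work

For one learner, regret is governed by the Littlestone dimension when features are adversarial [Littlestone, 1988, Ben-David et al., 2009], and by the VC dimension when they are i.i.d. [Lazaric and Munos, 2009].

Rakhlin et al. [2011] and Blanchard and Kpotufe [2025] study distributionally constrained adversaries between these extremes. The latter characterize learnability and leave tighter rates open. Holzman et al. [2026] characterize uniform estimation on product spaces by the VC dimension of axis-parallel slices, for i.i.d. data. These works involve neither a network nor moving references.

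### 2.1 Decentralized online learning

Shahrampour and Jadbabaie [2018] bound the dynamic regret of decentralized mirror descent. Zhao et al. [2019] develop the model of [Gossip, 2019] for smooth convex losses and obtain a bound like (1) that depends on the spectral gap. Patel et al. [2023] show that collaboration does not improve worst-case convex regret under first-order feedback. Wan et al. [2024] give nearly tight convex bounds for a different objective, in which every node is charged the global loss.

Network measures finer than the spectral gap appear in stochastic optimization [Vogels et al., 2022, Tyurin and Richtárik, 2024]. We know of no earlier matching bounds for an arbitrary class on an arbitrary graph.

### 2.2 Dynamic regret

Path-length regret is due to Zinkevich [2003], and Zhang et al. [2018] give the optimal convex rate. Our drift measure extends the one that Helmbold and Long [1994] use for drifting concepts.

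### 2.3 Proof techniques

We use the following earlier ideas:

- Bayesian information arguments followed by minimax duality [Russo and Van Roy, 2016, Bubeck et al., 2015];
- chaining of mutual information [Asadi et al., 2018] and conservation of directed information [Massey and Massey, 2005];
- Bayesian learning curves [Haussler et al., 1994] and Littlestone's dimension-reduction argument;
- dyadic intervals [Daniely et al., 2015], ball growing [Awerbuch and Peleg, 1990], and repeated labels in delay lower bounds [Weinberger and Ordentlich, 2002].

The main new steps are Lemmas 6–8. They reduce an adaptive stream to a fixed finite pool of random features, whose size is limited by the communication delay.

## 3 Notations

The network is an undirected graph on $[n]$, possibly disconnected. Its distance is $\operatorname{dist}$, and $B(i,\tau)$ is the ball of radius $\tau$ around $i$. For an integer budget $0\le M<T$, put

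$$K=M+1,\qquad T_0=\lfloor T/K\rfloor,\qquad \Lambda=\lceil\log_2(4nT)\rceil .$$

Thus $T\le 2KT_0$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\widetilde\Theta$ hides powers of $\Lambda$. Entropy $H$ and mutual information $I$ are in nats. For discrete random variables, $\mathcal F\subseteq\mathcal F'$ means that $\mathcal F$ is a function of $\mathcal F'$.

## 4 Problem formulation

### 4.1 Setup

Let $\mathcal H\subseteq\{-1,1\}^{\mathcal A\times\mathcal Z}$, and let $D$ be a law on $\mathcal Z$. We call $h(a,\cdot)$ a *row* of $h$ and $h(\cdot,z)$ a *column*. References $h_1,\dots,h_T\in\mathcal H$ are fixed before play, as the reference points are in [Gossip, 2019]. They satisfy

$$\sum_{t=1}^{T-1}D\{z:\ h_t(\cdot,z)\ne h_{t+1}(\cdot,z)\}\le M.\tag{2}$$

This allows $M$ arbitrary switches, or a small drift in every round. Round $t$ proceeds as follows.

1. Having seen all earlier rounds, the adversary chooses $a_{i,t}\in\mathcal A$ and $Y_{i,t}:\mathcal Z\to\{-1,1\}$ for every node $i$.
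2. The features $\xi_{i,t}\sim D$ are drawn independently.
3. Node $i$ sees $(a_{i,t},\xi_{i,t})$ and predicts $p_{i,t}\in[-1,1]$. It then sees $y_{i,t}=Y_{i,t}(\xi_{i,t})$ and loses $|p_{i,t}-y_{i,t}|=1-p_{i,t}y_{i,t}$.
4. Neighbours exchange messages.

A *sample* is a triple $(a,\xi,y)$. The *view* of $(i,t)$ consists of $(a_{i,t},\xi_{i,t})$ and the samples of every node $i'$ from rounds up to $t-\max\{1,\operatorname{dist}(i,i')\}$. An algorithm $\pi$ maps views to predictions. Writing $X_{i,t}=h_t(a_{i,t},\cdot)$, its dynamic regret is

$$\mathcal R_T^\pi=\mathbb E\sum_{i,t}\big(X_{i,t}(\xi_{i,t})-p_{i,t}\big)y_{i,t}.$$

The minimax values for a known and an unknown law are

$$\mathcal R_T^*=\sup_D\inf_\pi\sup\mathcal R_T^\pi,\qquad \mathcal R_T^{**}=\inf_\pi\sup_D\sup\mathcal R_T^\pi .$$

The innermost supremum is over adversaries and references.

### 4.2 Application scenarios

**Recommendation with unreliable features.** Here $a$ records changing tastes and $\xi$ holds profile fields filled in at random. A classifier may use any interaction between them.

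**Randomized attributes.** A privacy protocol may replace some attributes by independent draws from a published distribution. In this case $D$ is known by design.

## 5 Algorithm

An *environment* $\theta$ consists of $D$, the references, and a deterministic rule mapping the random features of earlier rounds to $(a_{i,t},Y_{i,t})$. Against a deterministic algorithm, every adversary is a mixture of environments.

Put $\Delta_j=(9\Lambda)^j$, and let $J\ge0$ be least with $\Delta_{J+1}\ge T$. Lemma 2 gives nested partitions of the nodes. The part $C_j(i)$ containing $i$ has diameter at most $\Delta_j$, and $C_0(i)=\{i\}$.

**Algorithm 1** Hierarchical posterior mean.

**Require:** The law $D$ and a finitely supported prior on environments with that law.

1: **for** $t=1,\dots,T$, at every node $i$, **do**

2: &emsp; Let $\mathcal F^0_{i,t}$ consist of $a_{i,t}$, the node's earlier samples, and the samples of $C_j(i)$ up to round $t-\Delta_j$ for $1\le j\le J$.

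3: &emsp; Predict $p_{i,t}=\mathbb E[X_{i,t}(\xi_{i,t})\mid\mathcal F^0_{i,t},\xi_{i,t}]$.

4: &emsp; Observe $y_{i,t}$ and forward all new samples to the neighbours.

We bound the average regret of this rule under every prior. By Lemma 1, one rule in the closed convex hull of these rules obeys the same bound against every adversary.

## 6 Theoretical analysis

**Assumption 1.**

- *The sets $\mathcal A$ and $\mathcal Z$ are countable, and $|\mathcal H|\ge2$.*
- *The nodes know $\mathcal H$, the graph, $T$ and the integer $M<T$.*
- *Message size and computation are unrestricted.*

An *$(r,k,m)$-tree* has depth $r\ge1$, width $k\ge1$ and a *pool* $S\subseteq\mathcal Z$ of $m$ points. Each internal vertex $v$ carries a feature $a_v\in\mathcal A$ and a set $S_v\subseteq S$ of $k$ points. It has one child for each $\sigma_v\in\{-1,1\}^{S_v}$.

The tree is *shattered* if, for every root-to-leaf path, some $h\in\mathcal H$ satisfies $h(a_v,\cdot)|_{S_v}=\sigma_v$ along the whole path. Trees of type $(r,1,1)$ are Littlestone trees in one column. Trees of type $(1,k,k)$ are shattered sets in one row.

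The graph enters through

$$\tau_i(m)=\min\{\tau\in\mathbb N:\ \tau|B(i,\tau)|\ge m\},\qquad n_b(m)=|\{i:\ \tau_i(m)\ge b\}|.$$

Roughly, $\tau_i(m)$ is the time node $i$ needs to hear $m$ samples. Define

$$\Phi=\sqrt{KT}\ \sup\ \frac km\,n_b(m)\sqrt{rb},\tag{3}$$

where the supremum is over shattered $(r,k,m)$-trees and integers $b\ge1$ with $rb\le T_0$.

### 6.1 Main results

**Theorem 1 (known law).** *Under Assumption 1, for every class and every graph,*

$$\frac{\Phi}{33}\le\mathcal R_T^*\lesssim\Lambda^{10}\,\Phi .$$

**Theorem 2 (unknown law).** *Under Assumption 1, if every connected component has diameter at most an integer $\Delta\ge1$, then*

$$\frac{\Phi}{33}\le\mathcal R_T^{**}\lesssim\big(\Lambda^{6}+\sqrt{\Delta\Lambda}\big)\Phi .$$

Let $\ell$ be the supremum of the Littlestone dimensions of the column classes $\{h(\cdot,z):h\in\mathcal H\}$. Let $\mu_\infty=\sup rk^2/m$ over shattered trees.

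**Corollary 1.** *Under Assumption 1, if $\tau_i=\tau$ for all $i$, then*

$$\mathcal R_T^*=\widetilde\Theta\Big(n\sup_{\text{shattered }(r,k,m)}\frac km\min\big\{T,\sqrt{KTr\,\tau(m)}\big\}\Big).$$

*Suppose also that $\mu_\infty<\infty$ and that $T_0$ exceeds a threshold depending only on $\mathcal H$. Then $\mathcal R_T^*$ and $\mathcal R_T^{**}$ are both*

$$\widetilde\Theta\big(\sqrt{nKT(n\ell+\mu_\infty)}\big)\ \text{ on the complete graph},\qquad \widetilde\Theta\big(n\sqrt{KT\mu_\infty}\big)\ \text{ with no edges}.$$

### 6.2 Connections with the previous results

Corollary 1 is a two-sided counterpart of (1) for classification, with $\ell$ in place of $G$ and $\mu_\infty$ in place of $\sigma^2$. Over long horizons, full communication divides the regret by $\sqrt{\min\{n,\mu_\infty/\ell\}}$, up to logarithms. The models differ, so neither bound implies the other.

On a ring, $\tau(m)\asymp\sqrt m+m/n$, and these two numbers no longer determine the regret. Let $\mathcal H_1$ contain all functions on $[\ell]\times[\ell]$. Let $\mathcal H_2$ contain all functions on $\{0,\dots,\ell\}\times\{0,\dots,\ell^2\}$ that equal $-1$ outside $([\ell]\times\{0\})\cup(\{0\}\times[\ell^2])$. For $n,T_0\ge\ell^2$, the order of $\Phi/(n\sqrt{KT})$ is as follows.

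| | no edges | ring | complete graph |
|---|---|---|---|
| $\mathcal H_1$ | $\ell$ | $\ell^{3/4}$ | $\ell^{1/2}$ |
| $\mathcal H_2$ | $\ell$ | $\ell^{1/2}$ | $\ell^{1/2}$ |

To check the table, note that a path of a shattered tree never repeats a pair $(a,z)$. For $\mathcal H_1$ this gives $rk\le\ell m$ with $m\le\ell$, and the tree $(\ell,\ell,\ell)$ is optimal. For $\mathcal H_2$ it gives $rk\le m$ when $k\ge2$, and $r\le\ell+m$ when $k=1$. The better of the trees $(\ell,1,1)$ and $(1,\ell^2,\ell^2)$ is then optimal up to constants.

We do not determine the exact logarithms, or the regret for an unknown law on graphs of large diameter. Our lower bound uses an adaptive adversary, and our algorithms exchange samples rather than only models.

## References

A. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

B. Awerbuch and D. Peleg. Sparse partitions. *FOCS*, 1990.

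S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

M. Blanchard and S. Kpotufe. Distributionally-constrained adversaries in online learning. arXiv:2506.10293, 2025.

S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.

[Gossip] Gossip online learning: Exchanging local models to track dynamics. Manuscript, January 11, 2019.

D. Haussler, M. Kearns, and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 1994.

D. Helmbold and P. Long. Tracking drifting concepts by minimizing disagreements. *Machine Learning*, 1994.

R. Holzman, S. Moran, and A. Shlimovich. Uniform laws of large numbers in product spaces. arXiv:2603.24493, 2026.

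A. Lazaric and R. Munos. Hybrid stochastic-adversarial on-line learning. *COLT*, 2009.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

J. Massey and P. Massey. Conservation of mutual and directed information. *ISIT*, 2005.

K. K. Patel, L. Wang, A. Saha, and N. Srebro. Federated online and bandit convex optimization. *ICML*, 2023.

A. Rakhlin, K. Sridharan, and A. Tewari. Online learning: Stochastic and constrained adversaries. arXiv:1104.5070, 2011.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

S. Shahrampour and A. Jadbabaie. Distributed online optimization in dynamic environments using mirror descent. *IEEE Transactions on Automatic Control*, 2018.

A. Tyurin and P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. *NeurIPS*, 2024.

T. Vogels, H. Hendrikx, and M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. *NeurIPS*, 2022.

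Y. Wan, T. Wei, M. Song, and L. Zhang. Nearly optimal regret for decentralized online convex optimization. *COLT*, 2024.

M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.

L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.

Y. Zhao, C. Yu, P. Zhao, H. Tang, S. Qiu, and J. Liu. Decentralized online learning: Take benefits from others' data without sharing your own to track global trend. arXiv:1901.10593, 2019.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix

We first fix the terms used in the proofs. All sequences have length $N\le nT$. For integers $w,P\ge1$, let

$$\mu(w,P)=\max\{rk^2/m:\ \text{some }(r,k,m)\text{-tree is shattered},\ m\le w,\ rm\le P\}.$$

Since $|\mathcal H|\ge2$, we have $1\le\mu(w,P)\le P$.

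**Hints.** Let $\mathcal E_1\subseteq\dots\subseteq\mathcal E_{N+1}=\Omega$ be discrete random variables. A *hint* is a sequence of finite-valued variables $O_1,\dots,O_N$ that are independent given $\Omega$. Its *cost* is

$$\operatorname{cost}(O)=\sum_sI(O_s;\Omega\mid O_{<s},\mathcal E_s)=\sum_s\big(H(O_s\mid O_{<s},\mathcal E_s)-H(O_s\mid\Omega)\big).\tag{4}$$

*Innovations* are variables $g_s\subseteq\mathcal E_{s+1}$ with $\mathbb E[e^{\lambda g_s}\mid\mathcal E_s]\le e^{\lambda^2/2}$ for all real $\lambda$.

**Readings.** For an integer $L\ge1$, a *reading* of $U\in[-1,1]$ consists of $L$ signs, drawn independently with mean $U/2$. If $x$ is one such sign and $\mathcal E$ does not involve its noise, then

$$\tfrac18\,\mathbb E\operatorname{Var}(U\mid\mathcal E)\le I(x;U\mid\mathcal E)\le\tfrac16\,\mathbb E\operatorname{Var}(U\mid\mathcal E).\tag{5}$$

Indeed, the negative entropy of a sign with mean $u\in[-\frac12,\frac12]$ has second derivative $1/(1-u^2)\in[1,\frac43]$.

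**Streams.** A *stream* consists of information $\mathcal F_1\subseteq\dots\subseteq\mathcal F_{N+1}=\Omega$, a law $D$, rows $V_s:\mathcal Z\to[-1,1]$, and points $\xi_s\subseteq\mathcal F_{s+1}$. The law and the rows are functions of $\Omega$. We require that $\xi_s,\dots,\xi_N$ be i.i.d. from $D$ given $(D,\mathcal F_s,V_{\le s})$.

Innovations for a stream refer to $\mathcal E_s=(\mathcal F_s,\xi_s)$. The stream has *lag* $w\le N$ if $V_s\subseteq\mathcal F_{\min\{s+w,N+1\}}$ for all $s$. Every stream has lag $N$.

**Probes.** Let $Z=(\zeta_1,\dots,\zeta_m)$ be *ghost points*, drawn i.i.d. from $D$ given $\Omega$. A *probe* of $V_s$ consists of $m$ independent uniform indices in $[m]$, each with a fresh reading of $V_s$ at the indexed ghost point.

A stream with lag $w$ is *$\gamma$-regular* if the following holds for all $L$, all $m\le w$, and all deterministic $s_1<\dots<s_r$ with $rm\le N$. The probes $R_u$ of $V_{s_u}$, all on the same $Z$, have cost at most $\gamma\sqrt{Lrm}$ relative to $\mathcal E_u=(\mathcal F_{s_u},Z)$. Here $s_{r+1}=N+1$.

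### Proof to Theorem 1

*Proof.* **Lower bound.** Fix a shattered $(r,k,m)$-tree and $b$ with $rb\le T_0$. Let $D$ be uniform on the pool, and put

$$\nu=\lfloor T_0/(rb)\rfloor,\qquad \delta=1/(3\sqrt\nu).$$

Use $K$ segments. Each has $r$ epochs, and each epoch has $\nu$ blocks of $b$ rounds. In each segment, draw an independent uniform path and take a classifier realizing it as the reference. Keep the last reference in any leftover rounds. Then (2) holds.

In the epoch of vertex $v$, all nodes receive $a_v$. For each block, draw independent signs $\epsilon(z)$ with mean $\delta\sigma_v(z)$, for $z\in S_v$. Call $(i,t)$ *exposed* if

- $\tau_i(m)\ge b$ and $\xi_{i,t}\in S_v$; and
- no sample of the current block in its view has random feature $\xi_{i,t}$.

An exposed pair gets the label $\epsilon(\xi_{i,t})$. All other labels, including those in leftover rounds, are independent fair signs and contribute zero expected regret. The resulting $Y_{i,t}$ depends only on earlier rounds and the adversary's randomness.

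If $\tau_i(m)\ge b$, the view holds at most $(b-1)|B(i,b-1)|\le m-1$ samples of the current block. So $(i,t)$ is exposed with probability at least $\frac km(1-\frac1m)^{m-1}\ge\frac{k}{em}$.

Condition on all random features and on $v$, with $(i,t)$ exposed and $\xi_{i,t}=z$. The view does not involve the current $\epsilon(z)$. It depends on $\sigma_v(z)$ only through the signs $\epsilon(z)$ of earlier blocks of this epoch. The two possible laws of these signs have divergence at most

$$\nu\delta\ln\frac{1+\delta}{1-\delta}\le3\nu\delta^2=\frac13.$$

Pinsker's inequality gives $\mathbb E[p_{i,t}\sigma_v(z)]\le\frac12$. The conditional regret is therefore $\delta(1-\mathbb E[p_{i,t}\sigma_v(z)])\ge\delta/2$. Summing,

$$\mathcal R_T^*\ge Kr\nu b\cdot n_b(m)\cdot\frac{k}{em}\cdot\frac{1}{6\sqrt\nu}\overset{①}{\ge}\frac{\sqrt{KT}}{12e}\,\frac km\,n_b(m)\sqrt{rb}.$$

Step ① uses $\nu\ge T/(4Krb)$. Since $12e<33$, the lower bound follows.

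**Upper bound.** Fix $D$ and a finitely supported prior. Order the samples by round and then by node, and let $\Omega$ consist of $\theta$ and all samples. For $0\le j\le J$, let $\mathcal F^j_{i,t}$ consist of

- $a_{i,t}$ and all samples of $C_j(i)$ that precede $(i,t)$; and
- the samples of $C_{j'}(i)$ up to round $t-\Delta_{j'}$, for $j<j'\le J$.

Let $\mathcal F^{J+1}_{i,t}$ consist of $\theta$ and all preceding samples. These variables increase with $j$, and $\xi_{i,t}$ is independent of them.

Put $q^j_{i,t}=\mathbb E[X_{i,t}(\xi_{i,t})\mid\mathcal F^j_{i,t},\xi_{i,t}]$. Then $q^0_{i,t}=p_{i,t}$ and $q^{J+1}_{i,t}=X_{i,t}(\xi_{i,t})$. By the tower property, the average regret of Algorithm 1 is

$$\sum_{j=0}^J\sum_{i,t}\mathbb E\big[(q^{j+1}_{i,t}-q^j_{i,t})y_{i,t}\big]=\sum_{j=0}^J\sum_{i,t}\mathbb E\Big[q^{j+1}_{i,t}\big(y_{i,t}-\mathbb E[y_{i,t}\mid\mathcal F^j_{i,t},\xi_{i,t}]\big)\Big].\tag{6}$$

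Fix $j$ and a part $C$ of level $j$. Index its $N=|C|T$ samples by $s$, and put

$$\mathcal F_s=\mathcal F^j_s,\qquad\mathcal I_s=\mathcal F^{j+1}_s,\qquad V_s(z)=\mathbb E[X_s(z)\mid\mathcal I_s].$$

This is a stream, and $V_s(\xi_s)=q_s^{j+1}$. It has lag $w=|C|\min\{\Delta_{j+1},T\}$. For $j<J$ this holds because $\mathcal F^{j+1}_{i,t}\subseteq\mathcal F^j_{i,t+\Delta_{j+1}}$, and for $j=J$ because $w=N$.

The centred labels in (6) are innovations by Hoeffding's lemma. Lemmas 8 and 6 therefore bound the contribution of $C$ by a constant times

$$\Lambda^7\sqrt{K|C|T\,\mu(w,|C|T_0)}.$$

Now group the parts of level $j$ by size $|C|\in(c/2,c]$, where $c$ is a power of two. A group covering the node set $W$ contributes at most a constant times

$$\Lambda^7|W|\sqrt{KT\mu(c\Delta_{j+1},cT_0)/c}\overset{②}{\le}9\Lambda^8\Phi .$$

Step ② is Lemma 3 with $\kappa=81\Lambda^2$. We take $\varrho=0$ if $j=0$ and $\varrho=\Delta_{j-1}$ otherwise, and Lemma 2 supplies the hypothesis on balls.

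There are at most $\Lambda$ levels, each with at most $\Lambda$ groups. So (6) is $\lesssim\Lambda^{10}\Phi$ for every prior, and Lemma 1 applies. ∎

### Proof to Theorem 2

*Proof.* The lower bound follows from $\mathcal R_T^{**}\ge\mathcal R_T^*$.

Taking $b=k=m=1$ in (3) gives $\Phi\ge n\sqrt{KT\min\{\ell,T_0\}}$. Regret never exceeds $2nT$, so we may assume $\ell\le T_0$.

Fix a finitely supported prior, in which $D$ may now vary. In a component $C$, index the $N=|C|T$ samples by $s$. Let $\mathcal F_s$ consist of $a_s$ and the earlier samples of $C$, and let it be trivial for $s\le0$. With $\Gamma=|C|\Delta$, define

$$q_s=\mathbb E[X_s(\xi_s)\mid\mathcal F_s,\xi_s],\qquad p_s=\mathbb E[X_s(\xi_s)\mid\mathcal F_{s-\Gamma},a_s,\xi_s].$$

The nodes predict $p_s$, which is a function of their view.

The rows $X_s$ form a stream. By Lemmas 7 and 6,

$$\sum_s\mathbb E[(X_s(\xi_s)-q_s)y_s]\lesssim\Lambda^{9/2}\sqrt{KN\mu(N,|C|T_0)}.$$

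Group the components by size and apply Lemma 3 with $\kappa=2$ and $\varrho=T$. These terms then sum to $\lesssim\Lambda^{11/2}\Phi$.

It remains to compare $q_s$ with $p_s$. Take a ghost point $\zeta$ and run the following learner on the sequence $(a_s,X_s(\zeta))$. It keeps a subset of the column class at $\zeta$, initially the whole class, and predicts the label that leaves the larger Littlestone dimension. After a mistake it restricts the subset to the correct label, and resets it if it becomes empty.

Each mistake lowers the dimension, and each phase ending in a reset contains a change of the reference column. By (2), the set $E$ of mistake times satisfies

$$\mathbb E|E|\le(\ell+1)M+\ell\le2K\ell.$$

Coding $E$ with weights proportional to $N^{-|E|}$ gives $H(E)\le1+2K\ell\Lambda$.

If $E$ misses $(s-\Gamma,s]$, then $X_s(\zeta)$ is determined by $(E,\mathcal F_{s-\Gamma},a_s,\zeta)$. Hence

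$$\begin{aligned}\tfrac12\mathbb E(q_s-p_s)^2&\overset{①}{\le}I\big(X_s(\zeta);\mathcal F_s\mid\mathcal F_{s-\Gamma},a_s,\zeta\big)\\&\le H(E\mid\mathcal F_{s-\Gamma},\zeta)-H(E\mid\mathcal F_s,\zeta)+\Pr\big(E\cap(s-\Gamma,s]\ne\emptyset\big).\end{aligned}$$

Step ① uses Pinsker's inequality and the fact that $(\theta,\mathcal F_s,\xi_s)$ and $(\theta,\mathcal F_s,\zeta)$ have the same law.

The right side sums over $s$ to at most $\Gamma(H(E)+\mathbb E|E|)\lesssim\Gamma K\ell\Lambda$. By Cauchy–Schwarz,

$$\sum_s\mathbb E|q_s-p_s|\lesssim|C|\sqrt{\Delta\Lambda KT\ell}.$$

Over all components this is $\lesssim\sqrt{\Delta\Lambda}\,\Phi$. Apply Lemma 1. ∎

### Proof to Corollary 1

*Proof.* Here $n_b(m)=n$ if $b\le\tau(m)$, and $n_b(m)=0$ otherwise. Given a tree, take $b=\min\{\tau(m),T_0\}$ and truncate the depth to $r'=\min\{r,\lfloor T_0/b\rfloor\}$. Then $r'b\ge\frac12\min\{r\tau(m),T_0\}$, and no admissible choice exceeds that minimum. This proves the first formula.

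Every shattered tree has $rk\le m\ell$. To see this, run Littlestone's learner in each pool column and follow the path that contradicts all $k$ predictions at each vertex. Therefore $\sup r(k/m)^2=\ell$.

The complete graph has $\tau(m)=\lceil m/n\rceil$, and the graph with no edges has $\tau(m)=m$. Fix a tree with $rk^2/m\ge\mu_\infty/2$. Once $T_0\ge\max\{\ell,rm\}$, this tree and an $(\ell,1,1)$-tree attain the stated orders. Theorem 2 covers both graphs with $\Delta=1$. ∎

### Lemmas

**Lemma 1.** *Fix a set of environments. Suppose that for every finitely supported prior on it, some deterministic rule has average regret at most $U$. Then some rule in the closed convex hull of these rules has regret at most $U$ in every environment of the set.*

*Proof.* Rules form a product of copies of $[-1,1]$, so the hull is compact. In a fixed environment, regret is affine in the rule with absolutely summable coefficients, and is therefore continuous.

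For finitely many environments, the attainable regret vectors form a compact convex set. If this set missed the orthant $\{x:x\le U\mathbf 1\}$, a separating hyperplane would give a prior contradicting the hypothesis. So the closed sets $\{\pi:\mathcal R_T^\pi(\theta)\le U\}$ have the finite intersection property, and hence a common point. ∎

**Lemma 2.** *There are nested partitions, starting from singletons, whose level-$j$ parts have diameter at most $\Delta_j$ in the graph distance and satisfy $|B(i,\Delta_{j-1})|\le2|C_j(i)|$ for all $i$ and $j\ge1$.*

*Proof.* Join two parts of level $j-1$ if their distance is at most $\Delta_{j-1}$. Let $f(A)$ count the nodes in the part $A$ and in its neighbouring parts. Then $f(A)\ge|B(i,\Delta_{j-1})|$ for $i\in A$.

Call $A$ a *peak* if $f(A')\le2f(A)$ for all $A'$ within two hops. From any $A$, repeated doubling of $f$ reaches a peak $A^*$ with $f(A^*)\ge f(A)$ within $2\log_2n$ hops.

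Choose a maximal family of peaks that are pairwise more than two hops apart, and call them centres. Assign each centre and its neighbours to that centre. Assign any remaining part $A$ to a centre within two hops of $A^*$.

A part $A$ assigned to the centre $Q$ has $f(A)\le2f(Q)$, because $Q$ is a peak. The merged part has at least $f(Q)$ nodes, which proves the bound on balls. Any two of its constituent parts are within $4\Lambda$ hops, so its diameter is at most $(8\Lambda+1)\Delta_{j-1}\le\Delta_j$. ∎

**Lemma 3.** *Let $c\ge1$, $\varrho\ge0$ and $\kappa\ge2$ be integers. Suppose $|B(i,\varrho)|\le2c$ for all $i\in W$, and $w\le c\kappa(\varrho+1)$. Then*

$$|W|\sqrt{KT\mu(w,cT_0)/c}\le\sqrt\kappa\,\Phi .$$

*Proof.* Take a tree attaining $\mu=\mu(w,cT_0)$, so that $\mu/c=(k/m)^2\,rm/c$. Put $b=\lceil m/(c\kappa)\rceil$. Then $b-1\le\varrho$, and $(b-1)|B(i,b-1)|<m$ for $i\in W$. Hence $n_b(m)\ge|W|$.

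If $m\ge c$, then $rb\le rm/c\le T_0$ and $rm/c\le\kappa rb$. If $m<c$, then $b=1$, and we truncate the tree to depth $\min\{r,T_0\}\ge rm/c$. In both cases (3) gives the claim. ∎

**Lemma 4.** *Every hint satisfies*

$$\operatorname{cost}(O)=\sum_sI(O_{\le s};\mathcal E_{s+1}\mid\mathcal E_s).\tag{7}$$

*Enlarging a hint cannot lower its cost. Cost is subadditive over hints that are independent given $\Omega$. Enlarging the information $\mathcal E_s$ by variables independent of $O$ given $\Omega$ cannot raise the cost.*

*Proof.* Let $\Psi_s=I(O_{\le s};\Omega\mid\mathcal E_{s+1})$, so that $\Psi_0=\Psi_N=0$. Expanding $I(O_{\le s};\Omega\mid\mathcal E_s)$ in two ways gives

$$\Psi_{s-1}+I(O_s;\Omega\mid O_{<s},\mathcal E_s)=I(O_{\le s};\mathcal E_{s+1}\mid\mathcal E_s)+\Psi_s.$$

Summing over $s$ proves (7), whose right side is monotone in $O$. The last two claims follow from the entropy form of (4). ∎

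**Lemma 5.** *Let $U_s\in[-1,1]$ be functions of $\Omega$, and let $A\ge1$. Define the error of a hint as $\sum_s\mathbb E\operatorname{Var}(U_s\mid\mathcal E_s,O_{\le s})$. Suppose that for every $\varepsilon>0$, some hint has error at most $\varepsilon$ and cost at most $A/\varepsilon$. Then all innovations satisfy $\sum_s\mathbb E[U_sg_s]\lesssim\Lambda\sqrt A$.*

*Proof.* For $0\le j\le2\Lambda$, take a hint $O^j$ for $\varepsilon_j=2^{-j}N$. Use independent noise for different $j$, and let $O^0$ be empty. Put $U_s^j=\mathbb E[U_s\mid\mathcal E_s,O^j_{\le s}]$. Then $\mathbb E[U_s^0g_s]=0$ and $\sum_s\mathbb E(U_s^j-U_s^{j-1})^2\le6\varepsilon_j$.

Write $O=(O^j,O^{j-1})$. The Donsker–Varadhan inequality and the sub-Gaussian bound on $g_s$ give

$$\sum_s\mathbb E\big(\mathbb E[g_s\mid\mathcal E_s,O_{\le s}]\big)^2\le2\sum_sI(g_s;O_{\le s}\mid\mathcal E_s)\overset{①}{\le}\frac{4A}{\varepsilon_j},$$

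where ① follows from Lemma 4. By Cauchy–Schwarz, $\sum_s\mathbb E[(U_s^j-U_s^{j-1})g_s]\le5\sqrt A$.

The remainder $\sum_s\mathbb E[(U_s-U_s^{2\Lambda})g_s]$ is at most $\sqrt{\varepsilon_{2\Lambda}N}\le1$. Sum over $j$. ∎

**Lemma 6.** *If a stream with lag $w$ is $\gamma$-regular and $\gamma\ge1$, then all innovations satisfy*

$$\sum_s\mathbb E[V_s(\xi_s)g_s]\lesssim\Lambda^{5/2}\gamma\sqrt N.$$

*Proof.* We build hints for Lemma 5 with $U_s=V_s(\xi_s)$. Fix $\alpha\in(0,1]$ and $L$, with $\alpha=1$ or $L=1$. The *scales* are the powers of two $m\le w$.

Using independent coins, switch each step *on* with probability $\alpha$. At an on-step $s$, each scale $m$ is *reset* with probability $1/(4m)$, which makes $V_s$ its active row. The hint $O_s$ then consists of fresh readings at $\xi_s$ of $V_s$ and of each scale's active row, if it has one. At other steps $O_s$ is empty.

**Learning curves.** Fix the coins and put $\mathcal G_s=(\mathcal F_s,O_{<s})$. Let $x_j$ be a reading of $V_s$ at the ghost point $\zeta_j$, and set

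$$\eta_s=H(x_1\mid V_s(\zeta_1)),\qquad\phi_s(j)=H(x_j\mid\mathcal G_s,\zeta_{\le j},x_{<j})-\eta_s\quad(j\le w).$$

Put $\phi_s(j)=0$ for $j>w$. The function $\phi_s$ is nonnegative, and it is nonincreasing by exchangeability. It depends only on the coins before step $s$.

Fix a scale $m$ with resets $s_1<\dots<s_r$, and let $R_u$ be the corresponding probes. Call a reset *complete* if none of the next $2m-1$ on-steps resets this scale. We claim that a complete reset $s=s_u$ satisfies

$$I(R_u;\mathcal G_{s_{u+1}}\mid\mathcal G_s,Z)\ge\frac m2\big(\phi_s(m)-\phi_s(2m)\big).\tag{8}$$

Condition on the probe's indices, and keep one reading for each of the $m'$ distinct indices. Given $(\mathcal G_s,Z)$, the joint entropy of these readings is at least $m'(\eta_s+\phi_s(m))$, by the chain rule and exchangeability.

Given $(\mathcal G_{s_{u+1}},Z)$, each of them has entropy at most $\eta_s+\phi_s(2m)$. There are two cases.

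- If $u=r$ or $2m>w$, then $\mathcal G_{s_{u+1}}$ determines $V_s$.
- Otherwise $\mathcal G_{s_{u+1}}$ contains $2m$ points $\xi_{s'}$ with $s'\ge s$, each with a reading of $V_s$. Given $(D,\mathcal G_s,V_s)$, these pairs are distributed as further ghost pairs.

Since $\mathbb Em'\ge m/2$, claim (8) follows.

By Lemma 4, the left sides of (8) sum to at most the cost of the probes relative to $(\mathcal F_{s_u},Z)$. Split the resets into groups of $\lfloor N/m\rfloor$, and drop the conditioning on earlier groups in (4). Regularity then bounds this cost by

$$\gamma\sqrt L\,\big(\sqrt{rm}+2rm/\sqrt N\big).$$

Now average over the coins, writing $\bar\phi_s$ for the mean of $\phi_s$. Since $\mathbb E[rm]=\alpha N/4$, the last bound has mean at most $\gamma\sqrt{\alpha LN}$. Step $s$ is a complete reset with probability at least $\alpha/(8m)$, independently of $\phi_s$. Hence

$$\frac{\alpha}{16}\sum_s\big(\bar\phi_s(m)-\bar\phi_s(2m)\big)\le\gamma\sqrt{\alpha LN}.$$

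Summing over the at most $\Lambda$ scales gives

$$\alpha\sum_s\bar\phi_s(1)\le16\Lambda\gamma\sqrt{\alpha LN}.\tag{9}$$

**Cost and error.** A reading of $V_s$ at a step $s'\ge s$ adds at most $\phi_s(1)$ to (4), as we see by conditioning only on $(\mathcal G_s,\xi_{s'})$. At scale $m$, a row stays active for at most $4m$ on-steps on average. So $V_s$ is read at most $2\alpha\Lambda$ times on average, independently of $\phi_s$. By (9), the mean cost is $\lesssim\Lambda^2\gamma\sqrt{\alpha LN}$.

By (5), the error at step $s$ is at most $8\phi_s(1)/L$. For $L=1$ this holds even without $O_s$. For $\alpha=1$, apply (5) to each of the $L$ signs and use that expected conditional variance decreases with information. By (9), the mean error is $\lesssim\Lambda\gamma\sqrt{N/(\alpha L)}$.

By Markov's inequality, some outcome of the coins meets both bounds within a factor of three. The product $\alpha L$ can match any positive number within a factor of two. So Lemma 5 applies with $A\lesssim\Lambda^3\gamma^2N$. ∎

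**Lemma 7.** *Let $P\le nT$ and $N\le2KP$. Consider a stream with rows $X_s=h_{t(s)}(a_s,\cdot)$, where the rounds $t(s)$ are deterministic and $a_s\subseteq\mathcal F_s$. Suppose that*

- *the reference column at a ghost point changes at most $M$ times in expectation; and*
- *either $N\le w$, or $D$ is always supported on at most $w$ points.*

*Then the stream, with lag $N$, is $\gamma$-regular for some $\gamma\lesssim\Lambda^2\sqrt{K\mu(w,P)}$.*

*Proof.* Write $\mu=\mu(w,P)$. Appending probes to the exact rows $X_{s_u}|_Z$ adds no cost. By Lemma 4, it suffices to show that the exact rows cost $\lesssim\Lambda^2\sqrt{K\mu rm}$.

The tuple $Z$ has at most $w$ distinct points. Let $d$ be the largest $k\le w$ for which a $(1,k,k)$-tree is shattered. If $d>P$, then $\mu=P$, and the trivial bound $rm\le\sqrt{2K\mu rm}$ suffices. So assume $d\le P$, which gives $d\le\mu$.

We use Sauer's lemma: a family of VC dimension at most $k$ on $m$ points has at most $(m+1)^k$ members. It gives a first bound,

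$$\operatorname{cost}\le rd\Lambda.\tag{10}$$

**A code for one classifier.** Fix a set $S$ of $m'\ge1$ points of $Z$. For nonempty $\mathcal V\subseteq\mathcal H$, let $\dim_k\mathcal V$ be the largest depth of a width-$k$ tree with pool $S$ shattered by $\mathcal V$, or $0$ if there is none. With $k_0=m'\sqrt{2\mu/P}$, we have

$$\dim_k\mathcal H\le\mu m'/k^2\qquad\text{for }k>k_0.\tag{11}$$

Indeed, if $m'>P$, then $k>d$ and the dimension is zero. If $m'\le P$, a tree of depth $\lfloor P/m'\rfloor$ would give $\mu\ge k^2P/(2m'^2)>\mu$. So the depth is smaller, and the definition of $\mu$ gives (11).

Let $\mathcal V$ be the set of classifiers consistent with the earlier rows on $S$, and let $a$ be the next feature. For $k>k_0$, let $\Pi_k$ be the set of patterns $h(a,\cdot)|_S$, with $h\in\mathcal V$, whose observation would leave $\dim_k\mathcal V$ unchanged.

If $\Pi_k$ shattered $k$ points, we could join the corresponding trees under a new root and exceed $\dim_k\mathcal V$. Hence $|\Pi_k|\le(m'+1)^{k-1}$.

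For each $k>k_0$, spread mass $(1-2^{-\Lambda})2^{-\Lambda(k-1)}$ uniformly on $\Pi_k$. Let $k^*$ be the least $k>k_0$ for which the observed pattern lies in $\Pi_k$. It exists because $\dim_k=0$ for $k>m'$. The code length of the pattern, meaning minus the logarithm of its mass, is at most $1/P+2\Lambda(k^*-1)$.

Each integer $k\in(k_0,k^*)$ marks a drop of $\dim_k$. By (11), over $r'$ rows of one classifier,

$$\sum(k^*-1)\le r'k_0+\sum_{k\ge1}\min\{r',\mu m'/k^2\}\le r'k_0+2\sqrt{\mu r'm'}.$$

So the total code length is at most a constant times

$$\Lambda\big(\sqrt{\mu r'm'}+r'm'\sqrt{\mu/P}\big).\tag{12}$$

**Drift.** Let $\Sigma$ list the change times of the $m$ ghost columns, so that $\mathbb E|\Sigma|\le mM$. Coding each column's set $E$ of change times with weights proportional to $T^{-|E|}$ gives $H(\Sigma)\le mK\Lambda$. Add $\Sigma$ to the first hint.

Split each maximal interval on which a column is constant into at most $2\Lambda$ dyadic intervals. For a dyadic interval $Q$, let $m_Q$ count the distinct columns that use it, and let $r_Q$ count the selected rows whose round lies in $Q$. Then

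$$\sum_Qr_Q\le\Lambda r,\qquad\sum_Qm_Q\le2\Lambda(m+|\Sigma|),\qquad\sum_Qr_Qm_Q\le rm.$$

The entries belonging to $Q$ agree with the single classifier $h_{\min Q}$, so we may code them with (12). The product of these codes assigns mass to each row using only $\Sigma$, $Z$, the features so far and the earlier rows.

Conditional entropy is at most expected code length. Cauchy–Schwarz and $rm\le2KP$ therefore give

$$\operatorname{cost}\le mK\Lambda+O\big(\Lambda^2\sqrt{K\mu rm}\big).$$

Combine this with (10), using $\min\{rd,mK\}\le\sqrt{K\mu rm}$. ∎

**Lemma 8.** *Let $P\le nT$ and $N\le2KP$. Let $D$ be deterministic, and let the references satisfy (2). Let $X_s=h_{t(s)}(a_s,\cdot)$, with deterministic $t(s)$ and $a_s\subseteq\mathcal F_s$. Let $\mathcal I_s$ be increasing, with $\mathcal F_s\subseteq\mathcal I_s\subseteq\Omega$.*

*If the rows $V_s(z)=\mathbb E[X_s(z)\mid\mathcal I_s]$ form a stream with lag $w$, then this stream is $\gamma$-regular for some $\gamma\lesssim\Lambda^{9/2}\sqrt{K\mu(w,P)}$.*

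*Proof.* Fix $L$, $m\le w$, and $s_1<\dots<s_r$ with $rm\le N$. Reveal the probes one index and one sign at a time. Let $\xi'_{u,v}$ be the ghost point selected by the $v$-th index of probe $u$.

For a sign $x$ read at this point, its *past* consists of $\mathcal F_{s_u}$, $Z$, the current index, and all earlier indices and signs. Put

$$g_{u,v}=\frac1{\sqrt L}\sum_x\big(x-\mathbb E[x\mid\text{past}]\big),$$

where the sum is over the $L$ signs of this reading.

With $U=V_{s_u}(\xi'_{u,v})$, each sign satisfies

$$\mathbb E\big[U(x-\mathbb E[x\mid\text{past}])\big]=\tfrac12\,\mathbb E\operatorname{Var}(U\mid\text{past}).$$

The indices cost nothing. So the chain rule and (5) give

$$\operatorname{cost}(R)\le\frac{\sqrt L}3\sum_{u,v}\mathbb E\big[V_{s_u}(\xi'_{u,v})g_{u,v}\big]\overset{①}{=}\frac{\sqrt L}3\sum_{u,v}\mathbb E\big[X_{s_u}(\xi'_{u,v})g_{u,v}\big].\tag{13}$$

For ①, note that $\xi'_{u,v}$ and $g_{u,v}$ are functions of $\mathcal I_{s_u}$, $Z$ and independent noise. Moreover, $Z$ is independent of $\Omega$ because $D$ is deterministic. This is the step that needs a known law.

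The last sum in (13) belongs to a new stream of length $rm$. Its law is the empirical law of $Z$, its rows are $X_{s_u}$, and its points are $\xi'_{u,v}$. Its information at $(u,v)$ consists of $\mathcal F_{s_u}$, $Z$ and the earlier indices and readings.

The indices are fresh, so this is indeed a stream. The $g_{u,v}$ are innovations for it, by Hoeffding's lemma applied to each sign in turn.

The new law has at most $m\le w$ support points. Given the references, a ghost point drawn from it has law $D$, so its column changes at most $M$ times in expectation. Lemmas 7 and 6 now bound the last sum in (13) by a constant times $\Lambda^{9/2}\sqrt{K\mu(w,P)\,rm}$. This is the required regularity. ∎
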